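# Complexity of Classification by Consistent Systems of Inhibitory Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory rules, whose right-hand side has the form "$\neq$ decision", can describe data much more concisely than decision rules. However, they classify an object only indirectly, since one must find a decision that no rule excludes.

This paper studies the cost of this task for *consistent* systems, which leave at least one of $k$ decisions for every tuple of attribute values. We show that a consistent system with rules of length at most $d$ has a decision tree of depth at most $2kd^2$, and that depth $(k-1)d^2$ can be necessary. If a system of $s$ rules over $n$ binary attributes always leaves exactly one decision, then it has a decision tree with $n^{O(k\log^2 s)}$ leaves. If the attributes of a consistent system of $s$ rules are divided between two sites, then $O(k\log^2 k\log^2 s)$ bits of communication suffice. We also give systems that need $2^{\Omega(k\log^2 s)}$ leaves and $\Omega(k\log^2 s)$ bits. For $k=2$, the upper bounds recover, up to constants, three classical theorems on determinism and nondeterminism. For general $k$, the classical arguments give a quadratic dependence on $k$.

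**Keywords:** Inhibitory Rules · Decision Trees · Depth · Communication Complexity · Independent Transversals.

## 1 Introduction

Rules and trees are two basic forms of interpretable knowledge. A system of rules lists separate facts about the data, whereas a tree prescribes which attributes to examine in order to reach a decision. The comparison of these forms for ordinary decision rules is an established topic; see, for example, [9].

An inhibitory rule excludes one decision instead of asserting one. Skowron and Suraj [20] observed that such rules can carry information that decision rules miss. Classifiers based on them are studied in [8], and their optimization in [3]. Recently, Ostonov et al. [18] considered *full* systems, which exclude every wrong decision for every row of a table. They showed that, unless $P\neq NP$, a greedy algorithm is almost the best polynomial-time method for minimizing the length of the longest rule in such a system. Classifiers based on these rules were left for future work.

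This raises the question of what short inhibitory rules are worth as a classifier. One short rule justifies the rejection of a decision. To accept a decision, however, we must be sure that none of the possibly numerous rules against it applies.

For two decisions, an inhibitory rule is a decision rule, and three classical theorems answer the question. Suppose that a Boolean function of $n$ variables and its negation are both given by DNFs, with $s$ terms in total, each of length at most $d$. Then the function has:

- a decision tree of depth at most $d^2$ [6, 13, 21];
- a decision tree with $n^{O(\log^2 s)}$ leaves [10] (see also [15]);
- a two-party protocol with $O(\log^2 s)$ bits, for any division of the variables [2].

For $k$ decisions, one can join $k-1$ inhibitory rules into a decision rule. This multiplies both the length and the logarithm of the number of rules by up to $k-1$. The classical arguments are quadratic in these parameters, so they produce a factor $k^2$. We show that the correct factor is $k$, up to $O(\log^2 k)$ in the case of communication.

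Several earlier results are close to ours. Over binary attributes, a consistent system is an unsatisfiable set of $k$ DNFs. For $d=1$, Tarsi's lemma [1] implies that it is enough to examine $k-1$ fixed attributes. Ben-Sasson and Nordström [4] studied larger $d$, and Nordström and Razborov [17] showed that a minimally unsatisfiable set can then involve $\Omega(k)^d$ variables. Thus a depth bound linear in $k$ cannot come from counting attributes. In communication complexity, Grolmusz and Tardos [12] reduced a quadratic dependence to a linear one for a different parameter, the number of witnesses per input. We do not restrict the number of rules that apply to an object.

The paper has six sections. Section 2 contains the definitions. A system is *consistent* if it leaves at least one decision for every tuple of attribute values, and *exact* if it always leaves exactly one. Every full system for a table that contains all tuples is exact. The tables balance-scale, cars, and nursery used in [18] are of this kind.

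Section 3 describes two algorithms that query attributes. The first handles a consistent system with at most $2kd^2$ queries. The second gives, for an exact system over attributes with at most $q$ values, a tree with $(qn)^{O(k\log^2 s)}$ leaves. Both keep lists of the rules that they have tried, including rules that have already failed. If the work lasted too long, Haxell's theorem [14] would assemble from these lists an object for which all decisions are excluded.

In Sect. 4, the attributes of a consistent system are divided between two sites, and a rule may impose an arbitrary condition at each site. Pairwise compatible rules need not be jointly compatible in this setting, so a different argument is required. We obtain a protocol with $O(k\log^2 k\log^2 s)$ bits.

Section 5 gives lower bounds and shows that the assumptions cannot be dropped. Section 6 contains conclusions.

The main contribution is the extension of all three classical theorems to any number of decisions, with an optimal or nearly optimal dependence on this number.

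## 2 Basic Concepts

Let $a_1,\dots,a_n$, $n\ge1$, be attributes, each with at least $2$ and at most $q$ possible values. An *object* is an arbitrary tuple of values of these attributes. The *decisions* are $1,\dots,k$, where $k\ge 2$. All logarithms are to base $2$.

An *inhibitory rule* is an expression

$$(a_{i_1}=b_1)\wedge\dots\wedge(a_{i_r}=b_r)\to\ \neq t$$

with pairwise different attributes. Its *length* is $r$. It is *realizable* for an object if the object satisfies its left-hand side. A *system* $S$ is a finite set of rules, and its *depth* is the largest length of a rule. By $S_t$ we denote the set of rules of $S$ with right-hand side $\neq t$.

A decision $t$ is *admissible* for an object if no rule of $S_t$ is realizable for this object. The system is *consistent* if every object has at least one admissible decision, and *exact* if every object has exactly one.

Two rules *conflict on* an attribute if they require different values of it. They *conflict* if they conflict on some attribute. Rules that pairwise do not conflict are realizable for a common object. Hence a consistent system contains no pairwise nonconflicting rules $\rho_1\in S_1,\dots,\rho_k\in S_k$.

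In a *decision tree*, each internal node queries an attribute and has one outgoing edge for each of its values, and each leaf is labeled with a decision. We may assume that no attribute is queried twice on a path. It is a tree *for $S$* if it returns an admissible decision for every object.

After some queries, a rule is *live* if it agrees with all answers received. If $S_t$ has no live rule, then $t$ is admissible. Two live rules can conflict only on attributes that have not been queried.

A *decision table* $T$ is a set of objects, called rows, each labeled with a decision. It is *total* if every object is a row. Following [18], a system is *full* for $T$ if, for every row, the label of the row is its only admissible decision. Let $L_i^f(T)$ be the minimum depth of a full system for $T$. Let $h(T)$ be the minimum depth of a decision tree that returns the label of every row.

## 3 Algorithms for Constructing Decision Trees

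We describe each tree by an algorithm that queries the attributes of an unknown object. All choices are resolved in a fixed order.

Both algorithms maintain lists $V_1,\dots,V_k$, initially empty, where $V_t$ consists of rules from $S_t$. A rule may occur several times, and each occurrence is a separate *entry*. An entry is not removed merely because it ceases to be live. The *conflict graph* has the current entries as vertices and the conflicting pairs as edges.

We use the following theorem of Haxell.

**Proposition 1.** [14] *Let $\Delta\ge1$ be an integer. Suppose that the vertex set of a graph with maximum degree at most $\Delta$ is partitioned into parts of size at least $2\Delta$. Then there is an independent set containing one vertex from each part.*

### 3.1 Algorithm for Small Depth

Let $S$ be a consistent system of depth at most $d$, where $d\ge1$. The algorithm $\mathcal A_{depth}$ works as follows.

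- *Step 1:* If some $S_t$ has no live rule, return $t$.
- *Step 2:* Choose $t$ with $|V_t|<2d$ and a live rule $\rho\in S_t$. Query all attributes of $\rho$ that have not been queried. Append $\rho$ to $V_t$, whatever the answers are.
- *Step 3:* While some entry conflicts with more than $d$ entries, delete it. Go to Step 1.

**Theorem 1.** *Let $S$ be a consistent system with $k$ decisions and depth at most $d$, $d\ge1$. Then $\mathcal A_{depth}$ returns an admissible decision after at most $2kd^2$ queries, in time polynomial in $k$, $d$, and the size of $S$. In particular, $S$ has a decision tree of depth at most $2kd^2$.*

*Proof.* At the beginning of Step 2, the conflict graph has maximum degree at most $d$. If every list had $2d$ entries, Proposition 1 would give pairwise nonconflicting rules from $S_1,\dots,S_k$, contrary to consistency. So Step 2 can always be performed.

Let $v$ and $e$ be the numbers of vertices and edges of the conflict graph, and put

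$$\Phi=dv-e.$$

Initially $\Phi=0$. No list ever has more than $2d$ entries, so $\Phi\le 2kd^2$ at all times.

Consider an execution of Step 2 that makes $u$ queries. Suppose that an earlier entry $\sigma$ conflicts with $\rho$ on an attribute $a$. All attributes of $\sigma$ were queried before this step. Since $\rho$ was live when chosen, the value of $a$ agrees with $\rho$, and therefore it disagrees with $\sigma$. But $\sigma$ was also live when it was chosen. Hence $a$ was queried in the very step that appended the entry $\sigma$.

It follows that different entries conflict with $\rho$ on different attributes, and all these attributes were queried before the present step. The rule $\rho$ has at most $d-u$ such attributes. Thus Step 2 adds one vertex and at most $d-u$ edges, and it increases $\Phi$ by at least $u$.

A deletion in Step 3 removes one vertex and at least $d+1$ edges, so it increases $\Phi$ by at least $1$. Consequently, the number of queries plus the number of deletions is at most $2kd^2$.

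The number of executions of Step 2 equals $v$ plus the number of deletions, so it is at most $2kd+2kd^2$. Therefore the algorithm stops in polynomial time. It stops in Step 1, so the returned decision is admissible. □

**Corollary 1.** *Let $T$ be a decision table with $k$ decisions, and let $d$ be the minimum depth of a consistent full system for $T$. Then $d\le h(T)\le 2kd^2$. In particular, if $T$ is total, then*

$$L_i^f(T)\le h(T)\le 2k\,L_i^f(T)^2.$$

*Proof.* Take a tree of depth $h(T)$ for $T$. For every leaf and every decision $t$ other than its label, write a rule with the conditions of the path on the left and $\neq t$ on the right. This system is exact and full for $T$, so $d\le h(T)$.

Conversely, a tree for a full system returns the label of every row. So Theorem 1 gives the upper bound, the case $d=0$ being trivial. For a total table, every full system is consistent. □

In other words, if each of the $k$ classes of a function on $\{0,1\}^n$ is defined by a CNF of width $d$, then the function has a decision tree of depth at most $2kd^2$.

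### 3.2 Algorithm for a Small Number of Leaves

We now allow rules of any length. Let $S$ be an exact system of $s\ge2$ rules, and put

$$\lambda=\lceil\log s\rceil,\qquad c=2\lambda^2.$$

Querying a heavy attribute of a short rule is the idea of Ehrenfeucht and Haussler [10]. We combine it with the lists and with weights that are updated as for "specialists" in online learning [11].

Each rule initially has weight $1$, and $w(C)$ denotes the total weight of a set $C$ of rules. The algorithm $\mathcal A_{size}$ works as follows.

- *Step 1:* If some $S_t$ has no live rule, return $t$.
- *Step 2:* Choose $t$ with $|V_t|<5c$ and a live rule $\rho\in S_t$ with at most $\lambda$ unqueried attributes. If $\rho$ has no unqueried attributes, go to Step 5.
- *Step 3:* Let $C$ be the set of live rules that conflict with $\rho$, and let $C_a$ consist of those that conflict with $\rho$ on $a$. Choose an unqueried attribute $a$ of $\rho$ with maximum $w(C_a)$. Among the values of $a$ other than the one required by $\rho$, choose a value $b$ for which the rules of $C_a$ containing $a=b$ have maximum total weight. Call $b$ the *expected* answer.
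- *Step 4:* Query $a$. If the answer is $b$, go to Step 1. Otherwise, multiply the weight of every rule of $C$ by $1+1/(2\lambda)$.
- *Step 5:* Append $\rho$ to $V_t$. While some entry conflicts with more than $2c$ entries, delete it. Go to Step 1.

**Lemma 1.** *Whenever Step 1 begins, every live rule conflicts with at most $c$ entries.*

*Proof.* We first show that the total weight of the live rules never exceeds $s$. It is enough to consider an unexpected answer in Step 4.

The set $C$ is a union of at most $\lambda$ sets $C_a$, so the chosen attribute satisfies $w(C_a)\ge w(C)/\lambda$. If the answer is the value required by $\rho$, no rule of $C_a$ remains live. For any other unexpected answer, the choice of $b$ ensures that the surviving rules of $C_a$ have weight at most $w(C_a)/2$. Hence, after the update, the live rules of $C$ have weight at most

$$\Bigl(1-\frac1{2\lambda}\Bigr)\Bigl(1+\frac1{2\lambda}\Bigr)w(C)\le w(C),$$

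where $w(C)$ is taken before the query. Other weights do not change.

Now let a live rule $\sigma$ conflict with an entry $\rho$. Both rules were live when this entry was chosen in Step 2, so they conflict on an attribute that was unqueried at that time. Therefore Steps 3 and 4 were performed, with $\sigma\in C$. Since the entry was appended, the answer was unexpected, and the weight of $\sigma$ was multiplied by $1+1/(2\lambda)$.

We have $(1+1/(2\lambda))^{c}\ge 2^\lambda\ge s$. Thus this can have happened at most $c$ times. □

**Lemma 2.** *Step 2 can always be performed.*

*Proof.* Suppose that, for some $t$, all lists other than $V_t$ have $5c$ entries. Since the algorithm did not stop in Step 1, there is a live rule $\sigma\in S_t$. Disregard the entries that conflict with $\sigma$. By Lemma 1, each of the other $k-1$ lists retains at least $4c$ entries. The conflict graph has maximum degree at most $2c$, so Proposition 1 gives pairwise nonconflicting entries, one from each of these lists. Together with $\sigma$, they contradict consistency.

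Hence there are two different decisions $t$ and $t'$ whose lists have fewer than $5c$ entries. By exactness, they are not both admissible for any object. So the live rules of $S_t\cup S_{t'}$ cover all objects that agree with the answers. A live rule with $r$ unqueried attributes covers at most a fraction $2^{-r}$ of these objects. There are at most $s$ rules, so one of them has $r\le\log s\le\lambda$. □

**Theorem 2.** *Let $S$ be an exact system of $s\ge2$ rules with $k$ decisions, over $n$ attributes with at most $q$ values each. Then $\mathcal A_{size}$ defines a decision tree for $S$ with at most*

$$(qn)^{20k\lceil\log s\rceil^2}$$

*leaves. The path of a given object in this tree is computed in polynomial time.*

*Proof.* Suppose that Step 5 has been performed $M$ times. Each appended rule was live at the beginning of its iteration, so by Lemma 1 it added at most $c$ edges. Each deletion removed more than $2c$ edges. Hence there were at most $M/2$ deletions. At most $5ck$ entries remain, so

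$$M\le 10ck=20k\lambda^2.$$

Every iteration queries a new attribute or appends an entry. Thus the algorithm returns an admissible decision after at most $n+20k\lambda^2$ iterations, each taking polynomial time.

Every unexpected answer is followed by Step 5, so a path contains at most $20k\lambda^2$ unexpected answers. Each node has exactly one expected answer. Therefore a path is determined by the positions and the values of its unexpected answers. There are at most $n$ positions, and at most $q-1$ unexpected values at each of them. The number of paths is thus at most $(1+(q-1)n)^{20k\lambda^2}\le(qn)^{20k\lambda^2}$. □

## 4 Protocol for Attributes Divided Between Two Sites

Suppose that an object is a pair $(x_0,x_1)\in X_0\times X_1$, where $X_0$ and $X_1$ are finite nonempty sets and site $i$ knows only $x_i$. In this section, a rule $\rho$ may have the more general form

$$(x_0\in X_0^\rho)\wedge(x_1\in X_1^\rho)\to\ \neq t$$

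with arbitrary subsets $X_i^\rho\subseteq X_i$. An ordinary rule has this form for every division of the attributes. Admissibility and consistency are defined as before. We say that $x_i$ *refutes* $\rho$ if $x_i\notin X_i^\rho$.

Both sites know the system $S$. In a deterministic *protocol for $S$*, they exchange bits until the bits sent determine a decision admissible for $(x_0,x_1)$. Only the number of bits is counted.

The protocol below maintains sets $F_t\subseteq S_t$ of rules that have not been discarded. In each round, one site halves some number $r$ of these sets by a message whose length is proportional to $r$, up to logarithmic factors.

### 4.1 Choice of the Speaking Site

Let $S$ be consistent, and fix nonempty sets $F_t\subseteq S_t$, $t=1,\dots,k$.

A *position* is a sequence $\pi$ of rules taken from pairwise different sets $F_t$. Its length is denoted by $|\pi|$. A decision $t$ is *free* in $\pi$ if $\pi$ contains no rule from $F_t$. In this case, for $\rho\in F_t$, we write $\pi\rho$ for the extended position. Site $i$ *owns* $\pi$ if $|\pi|\equiv i\pmod 2$.

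We define the positions that are *good for site $i$* by backward induction on the length. All other positions are *bad* for this site.

A position of length $k$ is good if some $x_i\in X_i$ refutes none of its rules. If $|\pi|<k$ and $t$ is free in $\pi$, put

$$B_i(\pi,t)=\{\rho\in F_t:\ \pi\rho\text{ is bad for site }i\}.$$

Call $t$ *safe* at $\pi$ for site $i$ if $|B_i(\pi,t)|<|F_t|/2$, and *unsafe* otherwise. If site $i$ owns $\pi$, then $\pi$ is good when some free decision is safe. If site $i$ does not own $\pi$, then $\pi$ is good when all free decisions are safe.

These notions do not depend on the actual object, so both sites know them.

**Lemma 3.** *The empty position is bad for at least one site.*

*Proof.* Let $\pi$ be good for both sites, with $|\pi|<k$. Some free decision $t$ is safe for the owner of $\pi$, and it is also safe for the other site. Then $B_0(\pi,t)\cup B_1(\pi,t)\neq F_t$, so some position $\pi\rho$ is good for both sites.

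If the empty position were good for both sites, we would thus reach a position of length $k$ that is good for both. All its rules would be realizable for some pair $(x_0,x_1)$, contrary to consistency. □

### 4.2 Construction of a Message

Fix a site $i$ for which the empty position is bad, and fix its input $x_i$. In this subsection, the words "bad" and "unsafe" refer to this site. Put $m=\lfloor\log k\rfloor+1$.

A *block* is a pair $(\pi,t)$ such that $t$ is free and unsafe at $\pi$, and $x_i$ refutes every rule of $B_i(\pi,t)$. By naming a block, the site discards at least half of $F_t$. The name may contain almost $k$ rules, so we look for many blocks whose positions share prefixes.

A *bundle at $\pi$* is a nonempty set $Q$ of blocks with pairwise different decisions, all of whose positions have $\pi$ as a prefix (possibly equal to the whole position). Its *span* $sp_\pi(Q)$ is the number of positions that are longer than $\pi$ and are prefixes of positions occurring in $Q$. The following properties are immediate.

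- (a) The decisions of a bundle at $\pi$ are free in $\pi$.
- (b) If $\pi'$ is a prefix of $\pi$, then a bundle $Q$ at $\pi$ is a bundle at $\pi'$, and $sp_{\pi'}(Q)=sp_\pi(Q)+|\pi|-|\pi'|$.
- (c) If two bundles at $\pi$ have no common decision, their union is a bundle at $\pi$. Its span is at most the sum of their spans.

**Lemma 4.** *For some $r\ge1$, there is a bundle at the empty position with $r$ blocks and span at most $4m^2r$.*

The proof follows a strategy that deals with endangered decisions early, in the spirit of the box game of Chvátal and Erdős [7]. It does so at $m$ scales simultaneously.

*Proof.* For $j\ge0$, put

$$P_j=2m\cdot2^j,\qquad R_j=4mj\cdot2^j,$$

so that $R_0=0$ and $R_{j+1}=2R_j+4P_j$. Call a position *$j$-dangerous* if there is a bundle at this position with $2^j$ blocks and span at most $R_j$.

We construct bad positions $\pi_0,\pi_1,\dots$, where $\pi_0$ is empty and $\pi_{u+1}$ extends $\pi_u$ by one rule that $x_i$ does not refute. Each such position has length less than $k$, since otherwise $x_i$ would show that it is good. For each level $j=0,\dots,m-1$, we keep a set of decisions called the *targets* of this level. At time $u=0,1,\dots$, we do the following.

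- *Step 1:* For each level $j$ such that $P_j$ divides $u$, renew its targets. If there is a bundle at $\pi_u$ with $2^j$ blocks and span at most $R_j+2P_j$, select one and take its decisions as the targets. Otherwise, take the empty set.
- *Step 2:* If site $i$ does not own $\pi_u$, choose any free unsafe decision $t$. Otherwise, let $j=\lfloor u/2\rfloor\bmod m$. Choose as $t$ a free target of level $j$ or, if there is none, any free decision.
- *Step 3:* If $(\pi_u,t)$ is a block, stop. Otherwise, choose $\rho\in B_i(\pi_u,t)$ that $x_i$ does not refute, and put $\pi_{u+1}=\pi_u\rho$.

Since $\pi_u$ is bad, Step 2 is possible, and it yields an unsafe decision in both cases. The position $\pi_{u+1}$ is bad by the definition of $B_i$. The lengths stay below $k$, so the process stops. Its last position is $0$-dangerous.

Let $j$ be the largest integer such that some constructed position $\pi_u$ is $j$-dangerous, and let $Q$ be a corresponding bundle. Since $2^j\le k$, we have $j\le m-1$. We claim that $u<P_j$.

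Assume the contrary, and let $\tau\ge0$ be the multiple of $P_j$ with

$$\tau+P_j\le u<\tau+2P_j.$$

By (b), $Q$ is a bundle at $\pi_\tau$ with span at most $R_j+2P_j$. Hence, at time $\tau$, level $j$ selected some bundle $Q'$ at $\pi_\tau$ with $2^j$ blocks and span at most $R_j+2P_j$.

Among the times $\tau,\dots,\tau+P_j-1$, there are exactly $2^j$ at which Step 2 serves level $j$. The targets of this level do not change during these times, and the process does not stop. Therefore no decision of $Q'$ is free in $\pi_u$. By (a), the bundles $Q$ and $Q'$ have no common decision.

By (c), $Q\cup Q'$ is a bundle at $\pi_\tau$ with $2^{j+1}$ blocks and span at most $2R_j+4P_j=R_{j+1}$. So $\pi_\tau$ is $(j+1)$-dangerous, which contradicts the choice of $j$.

Thus $u<P_j$. By (b), $Q$ is a bundle at the empty position with $r=2^j$ blocks and span at most $R_j+P_j=(4j+2)mr\le4m^2r$. □

### 4.3 The Protocol

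Initially, $F_t=S_t$ for all $t$.

- *Step 1:* If some $F_t$ is empty, return the least such $t$.
- *Step 2:* The first site $i$ for which the empty position is bad sends a bundle given by Lemma 4.
- *Step 3:* For all blocks $(\pi,t)$ of this bundle simultaneously, both sites remove $B_i(\pi,t)$ from $F_t$. Go to Step 1.

**Theorem 3.** *Every consistent system of $s\ge2$ rules with $k$ decisions over $X_0\times X_1$ has a deterministic protocol that sends at most*

$$60\,k\,(\lfloor\log k\rfloor+1)^2\,\lceil\log s\rceil^2$$

*bits.*

*Proof.* Step 2 is possible by Lemmas 3 and 4. Only rules refuted by $x_0$ or $x_1$ are removed, so the returned decision is admissible.

Put $\lambda=\lceil\log s\rceil$. Each block with decision $t$ removes at least half of $F_t$. Hence at most $\lambda+1$ such blocks are sent, and there are at most $2k\lambda$ blocks in total.

The prefixes of the positions in a bundle with $r$ blocks form a rooted tree with at most $4m^2r$ edges. The site describes a depth-first traversal of this tree with the symbols "descend along the rule $\rho$", "ascend", "block with decision $t$ here", and "end". This takes at most $8m^2r+r+1\le10m^2r$ symbols.

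If any message is sent, then all $S_t$ are nonempty and $k\le s$. So there are $s+k+2\le3s$ different symbols, and each can be written with $\lambda+2\le3\lambda$ bits. The total number of bits is at most $2k\lambda\cdot10m^2\cdot3\lambda=60km^2\lambda^2$. □

*Remark 1.* Let $f:X_0\times X_1\to\{1,\dots,k\}$ be a function such that each set $\{f\neq t\}$ is a union of at most $2^z$ rectangles. By Theorem 3, its deterministic communication complexity is $O(k\log^2k\,(z+\log k)^2)$. For $k=2$, this is the bound of Aho, Ullman, and Yannakakis [2]. We do not claim that the local computations of the sites are efficient.

## 5 Lower Bounds

The examples in this section are assembled from known components. Substitution of a disjunction of conjunctions into an unsatisfiable formula appears in [4], and iterated formulas were used for lower bounds on tree size in [15]. We also use the parity argument of [19], the rank bound of [16], and the spectral observation of [5].

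Let $g$ be a Boolean function of $d^2$ variables given by a formula over $\wedge$ and $\vee$ in which each variable occurs once. Fix DNFs for $g$ and $\neg g$. Let $g_1,\dots,g_{k-1}$ be copies of $g$ on disjoint sets of binary attributes. The system $S(g)$ contains the rule $\alpha\to\ \neq t$ whenever

- $\alpha$ is a term of the DNF of $g_j$ for some $j<t$, or
- $t<k$ and $\alpha$ is a term of the DNF of $\neg g_t$.

**Lemma 5.** *The system $S(g)$ is exact, and the number of objects for which the decision $k$ is admissible is odd.*

*Proof.* The only admissible decision is the least $t$ with $g_t=1$, or $k$ if there is no such $t$.

A single variable has an odd number of ones and an odd number of zeros. This property is preserved by conjunction on disjoint sets of variables, since the numbers of ones multiply and the total number of tuples is even. By symmetry, it is preserved by disjunction. Hence $g$ has an odd number of zeros, and so does $g_1\vee\dots\vee g_{k-1}$. □

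The next statement shows that Theorem 1 is optimal up to the factor $2k/(k-1)$.

**Theorem 4.** *For all $k\ge2$ and $d\ge1$, there is an exact system with $k$ decisions and depth $d$ for which every decision tree has depth at least $(k-1)d^2$.*

*Proof.* Let $g$ be the disjunction of $d$ conjunctions on disjoint sets of $d$ variables. Both $g$ and $\neg g$ have DNFs with terms of length $d$, so $S(g)$ has depth $d$. It has $n=(k-1)d^2$ attributes.

In a tree of depth less than $n$, every leaf is reached by an even number of objects. The number of objects with decision $k$ would then be even, contrary to Lemma 5. □

**Theorem 5.** *Let $k\ge2$, and let $d$ be a power of two. There is an exact system with $k$ decisions, $s\le k^28^d$ rules, and $2(k-1)d^2$ binary attributes for which every decision tree has at least $2^{(k-1)d^2}$ leaves. For a suitable division of the attributes, every protocol for this system sends at least $(k-1)d^2$ bits in the worst case.*

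*Proof.* Let $g^{(1)}$ be a variable. Let $g^{(2d)}$ be obtained by substituting four copies of $g^{(d)}$ on disjoint variables into $(y_1\wedge y_2)\vee(y_3\wedge y_4)$. By induction, $g^{(d)}$ has $d^2$ variables, a DNF with $2^{d-1}$ terms, and a DNF for its negation with $4^{d-1}$ terms. All these terms have length $d$. Thus $S(g^{(d)})$ has at most $k^24^d$ rules and $N=(k-1)d^2$ attributes.

Replace each attribute by the sum modulo $2$ of two new attributes, one at each site. Each rule turns into $2^d$ ordinary rules, and the system remains exact.

Let $G:\{0,1\}^N\to\{0,1\}$ be the indicator of decision $k$ in $S(g^{(d)})$. In the new system, the indicator of decision $k$ is the matrix $M(x_0,x_1)=G(x_0\oplus x_1)$. The characters of $\{0,1\}^N$ form a basis of eigenvectors of $M$, with eigenvalues

$$\sum_{x\in\{0,1\}^N}G(x)(-1)^{y\cdot x},\qquad y\in\{0,1\}^N.$$

By Lemma 5, all these numbers are odd. Hence $M$ has rank $2^N$ over the reals.

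The objects that reach a given leaf of a decision tree, or produce a given transcript of a protocol, form a rectangle. The rectangles with output $k$ express $M$ as a sum of matrices of rank at most $1$. So there are at least $2^N$ leaves, respectively transcripts. □

If $k\le2^d$, then $s\le2^{5d}$ and $(k-1)d^2\ge(k-1)(\log s)^2/25$. For these systems, the logarithm of the bound in Theorem 2 is optimal up to a factor $O(\log n)$, and the bound in Theorem 3 is optimal up to a factor $O(\log^2k)$.

*Remark 2.* Consistency cannot be omitted from Corollary 1. Let the rows of a table be the $2N$ binary unit vectors, the first $N$ labeled with $1$ and the others with $2$. This table has a full system of depth $1$. However, after fewer than $N$ zero answers both labels are still possible, so $h(T)\ge N$.

*Remark 3.* Exactness cannot be weakened to consistency in Theorem 2. Arrange $N^2$ binary attributes in a square matrix. Let $S_1$ consist of the $N$ rules "row $j$ contains only ones $\to\ \neq1$", and let $S_2$ consist of the $N$ rules "column $j$ contains only zeros $\to\ \neq2$". This system is consistent. At a leaf labeled with $t$, no rule of $S_t$ is live, and these rules have disjoint sets of attributes. So every leaf has depth at least $N$, and there are at least $2^N$ leaves.

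## 6 Conclusions

We studied how difficult it is to find a decision that a system of inhibitory rules does not exclude. For consistent systems with $k$ decisions and depth $d$, the worst-case depth of a decision tree is $\Theta(kd^2)$, regardless of the numbers of rules, attributes, and values. The upper bound is achieved by a polynomial-time query algorithm. For total tables, this gives an operational meaning to the parameter $L_i^f(T)$ minimized in [18].

The dependence on $k$ is also linear for the logarithm of the number of leaves, provided that the system is exact. For communication between two sites, it is linear up to a factor $O(\log^2k)$ for every consistent system.

It remains open whether $(k-1)d^2$ queries always suffice for a consistent system, and whether the factor $\log^2k$ can be removed from Theorem 3. Another direction is the study of systems learned from samples, which may be inconsistent on a small fraction of objects and are then not covered by our bounds.
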